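# Randomized Communication Is Sublinear in Approximate Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits two parties must exchange to estimate one entry of a bounded rank-$d$ matrix, when one knows the row and the other knows the column. The best general bound has been $O(d)$, leaving open whether the randomized communication complexity of a Boolean function can be linear in its approximate rank. We show that it cannot. Two messages of $O((d\log d/\epsilon)^{2/3})$ bits estimate any entry to within $\epsilon$. We also construct matrices that need $\Omega(\sqrt d/\epsilon)$ bits, with any number of messages. When the row and column are independent, $O(\sqrt d\log d/\epsilon)$ bits suffice, and for constant $\epsilon$ this is optimal among two-message protocols up to the logarithm. Our analysis uses $G$-optimal designs to carry a guarantee for a product distribution over to every entry.

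## 1 Introduction

We study the relation between randomized communication complexity and approximate rank. The logarithm of the approximate rank is a classical lower bound on private-coin communication, and it was conjectured to be tight up to a polynomial [LS09]. Chattopadhyay, Mande and Sherif [CMS20] refuted this with a function of approximate rank $d$ that needs $\Omega(d^{1/4})$ bits.

In the other direction, Gál and Syed [GS21] showed that approximate rank $d$ gives deterministic protocols of cost $O(d)$ and quantum protocols of cost $O(\sqrt d\log d)$. The deterministic bound is tight for Equality. To our knowledge, nothing better than $O(d)$ has been proved for randomized protocols. We settle whether that bound is tight: randomness always saves a polynomial factor.

Our analysis has a parallel in the work of Jalan, Jedra, Mazumdar, Mukherjee and Sarkar [JJM+25] on matrix completion with missing rows and columns. They sample from a product design, yet control every entry, including entries whose row and column are never sampled. This works because the variance at an entry is a row term times a column term, and a $G$-optimal design bounds each term without incoherence.

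A protocol faces a similar obstacle. Hard input distributions are correlated, and the product of their marginals can miss their support almost entirely. We nevertheless build our protocol from this product alone. Its variance at an entry is again bounded by a row term times a column term, so the correlation does no harm. The additional ingredient is that $k$ bits from each party reduce the standard deviation to $O(d\log d/k)$.

**Contributions.**

(i) We give a **sublinear upper bound** of $O((d\log d/\epsilon)^{2/3})$ bits for every bounded rank-$d$ matrix (Theorem 2.7). Hence a Boolean function of approximate rank $d$ has randomized complexity $O((d\log d)^{2/3})$ (Corollary 2.8).

(ii) We prove a **lower bound** of $\Omega(\sqrt d/\epsilon)$ for entry estimation (Theorem 2.2). The optimal exponent for that problem therefore lies in $[1/2,2/3]$. We do not determine it exactly.

(iii) For **product distributions** we reach the exponent $1/2$ (Theorem 2.9), which is optimal for two messages (Theorem 2.11).

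**Setup.** Alice and Bob both know $Q\in\mathbb R^{m\times n}$. Alice receives a row $i$ and Bob a column $j$. They communicate using public randomness, and Alice outputs a number $\hat Q$. The *cost* is the largest number of bits exchanged. A protocol is *$\epsilon$-accurate* if
$$\mathbb P\big[|\hat Q-Q_{ij}|\le\epsilon\big]\ge 2/3. \tag{1}$$
We consider two settings.

(i) *Worst-Case Setting.* Eq. (1) must hold for every $(i,j)$.

(ii) *Product Setting.* The inputs $i\sim\rho$ and $j\sim\zeta$ are independent with known laws, and Eq. (1) also averages over them.

In a *two-message* protocol, Alice sends one message and Bob replies once.

### 1.1 Organization of the Paper

Section 2 states the results and describes the protocol. Section 3 discusses earlier work and the origin of our tools, and Section 4 lists what remains open. All proofs are in Appendix A.

### 1.2 Notation and Problem Setup

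We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|Q\|_{\max}=\max_{i,j}|Q_{ij}|$. Throughout, $d\ge2$ and $0<\epsilon\le 1/2$. All hidden constants are absolute. In particular, none depends on $m$ or $n$.

**Definition 1.1 (Bounded Low-Rank Matrices).** $\mathcal F_d$ is the class of real matrices $Q$, of any finite size, with $\operatorname{rank}(Q)\le d$ and $\|Q\|_{\max}\le1$.

**Definition 1.2 (Approximate Rank).** The approximate rank of $F\in\{0,1\}^{m\times n}$ is the least rank of a real matrix $M$ with $\|M-F\|_{\max}\le1/3$.

**Definition 1.3 (Cut Norm).** For independent, finitely supported random vectors $\xi,\eta\in\mathbb R^d$, let
$$\Delta(\xi,\eta)=\max_{f,g:\,\mathbb R^d\to[-1,1]}\mathbb E\big[\langle\xi,\eta\rangle f(\xi)g(\eta)\big].$$

## 2 Main Findings

We begin by recalling that a sublinear bound is impossible without interaction. The example is the Index function [KNR99].

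**Proposition 2.1 (Cost Without Interaction).** There is $Q\in\mathcal F_d$ for which every $1/2$-accurate protocol in which only Bob speaks has cost $\Omega(d)$. This holds even in the product setting.

### 2.1 Lower Bound for the Worst-Case Setting

The next bound allows any number of messages.

**Theorem 2.2 (Lower Bound for Entry Estimation).** Let $d^{-1/2}\le\epsilon\le10^{-3}$. There is $Q\in\mathcal F_d$ for which every worst-case $\epsilon$-accurate protocol has cost $\Omega(\sqrt d/\epsilon)$.

The rows of the hard matrix are a random subset of $\{\pm1\}^d$, and its entries are scaled inner products. The subset is small enough that these inner products are far below $d$, so a weak correlation between the inputs changes the entry noticeably. It is also large enough that any cheap protocol for detecting this correlation extends to the whole cube, where detection is known to be expensive.

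### 2.2 Estimation Framework

We first choose features for the rows and columns.

**Definition 2.3 ($G$-Optimal Design).** Let $\mathcal A$ be a finite set spanning $\mathbb R^d$. A distribution $\lambda$ on $\mathcal A$ has information matrix $V_\lambda=\sum_{u}\lambda(u)uu^T$. It is *$G$-optimal* if it minimizes $\max_{u\in\mathcal A}u^TV_\lambda^{-1}u$.

Whitening with this design gives a standard factorization [LMSS07].

**Proposition 2.4 (Features).** Every $Q\in\mathcal F_d$ can be written as $Q_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^d$, $\|u_i\|\le\sqrt d$ and $\|v_j\|\le1$.

Sketching this inner product directly costs $O(d/\epsilon^2)$ bits. To do better, the parties first exchange short labels.

Fix a row distribution $\rho$ and a column distribution $\zeta$. A *$t$-bit labeling* draws $a\in\{\pm1\}^t$ given $i\sim\rho$, and separately draws $b\in\{\pm1\}^t$ given $j\sim\zeta$. Define the means and residuals
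$$\bar u_a=\mathbb E[u_i\mid a],\qquad \bar v_b=\mathbb E[v_j\mid b],\qquad \xi=u_i-\bar u_a,\qquad\eta=v_j-\bar v_b.$$
Then
$$Q_{ij}=\underbrace{\langle\bar u_a,v_j\rangle}_{\text{Bob knows this, given }a}+\underbrace{\langle\xi,\bar v_b\rangle}_{\text{Alice knows this, given }b}+\langle\xi,\eta\rangle. \tag{2}$$
The next two propositions control the last term under the product distribution $\rho\otimes\zeta$.

**Proposition 2.5 (Labels with Small Residual).** Suppose $|\langle u_i,v_j\rangle|\le1$ and $\|u_i\|\|v_j\|\le\gamma$ for all $i,j$, where $\gamma\ge1$. Let $L=3\lceil\log_2(2\gamma)\rceil$. For all $\rho,\zeta$ and every integer $k\ge1$, there is a labeling with fewer than $k$ bits such that
$$\Delta(\xi,\eta)\le 4L/k.$$

The usual energy-increment argument gives a rate of $1/\sqrt k$, which would only recover the linear bound. The faster rate is what makes our protocol sublinear.

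**Proposition 2.6 (Design for the Residual).** Let $\xi,\eta\in\mathbb R^d$ be independent and finitely supported, and let $\Delta=\Delta(\xi,\eta)$. There are linear images $p$ of $\xi$ and $q$ of $\eta$ such that:

(i) $\langle p,q\rangle=\langle\xi,\eta\rangle$ for every pair of values in the two supports;

(ii) $\mathbb E\|p\|\le1$ and $\mathbb E\|q\|\le\frac\pi2 d\Delta$;

(iii) $\mathbb E|\langle\xi,\eta\rangle|\le\frac\pi2\sqrt d\,\Delta$.

We prove this by reweighting the normalized row residuals into a $G$-optimal design. Item (i) holds pointwise, and each bound in (ii) involves only one party. Both items therefore remain true under *every* coupling of $\rho$ and $\zeta$.

**Protocol.** Let $\mu$ be any input distribution, with marginals $\rho,\zeta$. Apply Propositions 2.4–2.6 to $\rho\otimes\zeta$, with $\gamma=\sqrt d$. Set $B=40\pi dL/k$, and let $z_1,\dots,z_N$ be public independent standard Gaussian vectors.

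1. Alice draws her label $a$ and sends it.
2. Bob draws his label $b$. He sends $b$, and the number $\langle\bar u_a,v_j\rangle\in[-1,1]$ rounded to within $\epsilon/2$.
3. In the same message, Bob sends $s_l=\tau_l\operatorname{sgn}\langle z_l,q\rangle$ for $l\in[N]$. The $\tau_l$ are independent signs with mean $\min\{1,\|q\|/B\}$.
4. Alice evaluates Eq. (2), using Bob's rounded number for the first term. For the last term she uses
$$\hat R=\sqrt{\frac\pi2}\,\frac BN\sum_{l=1}^N s_l\langle z_l,p\rangle. \tag{3}$$

Balancing $k$ against $N$, and applying the minimax theorem, gives our main result.

**Theorem 2.7 (Upper Bound for the Worst-Case Setting).** Every $Q\in\mathcal F_d$ has a worst-case $\epsilon$-accurate two-message protocol of cost
$$O\bigg(\Big(\frac{d\log d}{\epsilon}\Big)^{2/3}\bigg).$$

**Corollary 2.8.**

(i) A Boolean matrix of approximate rank at most $d$ has bounded-error randomized communication complexity $O((d\log d)^{2/3})$, even with private coins.

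(ii) Fix any norm on $\mathbb R^d$. Suppose Alice holds $u$ in its unit ball and Bob holds $v$ in the dual unit ball. They can estimate $\langle u,v\rangle$ to within $\epsilon$, with probability $2/3$, using $O((d\log d/\epsilon)^{2/3})$ bits.

### 2.3 Product Distributions

For independent inputs, Proposition 2.6(iii) lets Alice ignore the residual, so Step 3 is unnecessary.

**Theorem 2.9 (Upper Bound for the Product Setting).** For every $Q\in\mathcal F_d$ and all $\rho,\zeta$, there is a two-message protocol of cost $O(\sqrt d\log d/\epsilon)$ that is $\epsilon$-accurate under $\rho\otimes\zeta$.

**Remark 2.10 (Factorization Norm).** Under the hypotheses of Proposition 2.5, the same protocol needs only $O(\gamma\log(2\gamma)/\epsilon^2)$ bits, whatever the rank. Direct sketching uses $O(\gamma^2/\epsilon^2)$. This improvement requires independence. At $\epsilon=10^{-3}$, the matrix of Theorem 2.2 has $\gamma=O(d^{1/4})$ and needs $\Omega(\gamma^2)$ bits in the worst case.

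### 2.4 Lower Bound for Product Distributions

A pointer-chasing argument in the style of [NW93] shows that two messages cannot beat the exponent in Theorem 2.9.

**Theorem 2.11 (Two-Message Lower Bound).** There is a sign matrix $Q\in\mathcal F_d$ for which every two-message protocol that is $1/2$-accurate on uniform inputs has cost $\Omega(\sqrt d)$.

## 3 Related Work

**Rank and communication.** For Boolean matrices of exact rank $d$, Lovett [Lov16] proved a deterministic bound of $O(\sqrt d\log d)$, and Sudakov and Tomon [ST24] removed the logarithm. Equality rules out such a deterministic bound for approximate rank. The closest upper bounds to ours are those of [GS21]. Besides the bounds quoted above, they give a randomized protocol whose cost is quadratic in the inverse discrepancy. In terms of approximate rank, this is again $O(d)$.

On the lower bound side, [CGS21] raised the exponent $1/4$ of [CMS20] to $1/3$ for randomized parity decision trees. Theorem 2.2 has a larger exponent, but it concerns real entries rather than total Boolean functions.

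**Distributed estimation.** Sketches like Eq. (3) go back to [KNR99]. Andoni, Błasiok and Filtser [ABF23] introduced the problem in Corollary 2.8(ii). They gave efficient protocols for symmetric norms and for polytopes of small extension complexity. Subtracting row and column averages, as in Eq. (2), also appears in the debiasing protocol of [GMR+25]. Our lower bound rests on the correlation-testing bound of [HLPS19].

**Optimal design and convex geometry.** A product design with a factorized variance appears in [JJM+25]. The change of basis in Proposition 2.6 is due to Lewis [Lew78]. Lemma A.4 is a form of Pisier's logarithmic bound on the $K$-convexity constant, and its proof by Bernstein's inequality is known [Pis89]. Greedy refinement along cuts is the method of Frieze and Kannan [FK99]. What we add in Proposition 2.5 is to keep the labels uniformly distributed, so that Pisier's bound can replace the energy increment.

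## 4 Conclusion and Future Work

Randomized communication is always polynomially smaller than approximate rank (Corollary 2.8), and two messages suffice for the saving. For product distributions and two messages, the exponent is exactly $1/2$ (Theorems 2.9 and 2.11).

The worst-case exponent remains open. It lies in $[1/2,2/3]$ for bounded real matrices, and in $[1/4,2/3]$ for total Boolean functions by [CMS20] and Corollary 2.8. We have also made no attempt to limit the parties' running time. It would be useful to know for which norms the labels can be computed efficiently.

## Appendix A: Proofs and Additional Results

### A.1 Preliminaries

We set $\operatorname{sgn}(0)=1$ and measure information in nats. The following Gaussian identities are standard.

**Lemma A.1.** If $z$ is standard Gaussian and $p,q\ne0$, then
$$\mathbb E[\operatorname{sgn}\langle z,p\rangle\operatorname{sgn}\langle z,q\rangle]=\frac2\pi\arcsin\frac{\langle p,q\rangle}{\|p\|\|q\|},\qquad \mathbb E[\langle z,p\rangle\operatorname{sgn}\langle z,q\rangle]=\sqrt{\frac2\pi}\,\frac{\langle p,q\rangle}{\|q\|}.$$

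**Theorem A.2 ([KW60]).** A design $\lambda$ on a finite spanning set $\mathcal A\subset\mathbb R^d$ is $G$-optimal if and only if $\max_{u\in\mathcal A}u^TV_\lambda^{-1}u=d$. Such a design always exists.

### A.2 Proof of Proposition 2.4

Assume $Q\ne0$. Take a factorization $Q_{ij}=\langle u_i,v_j\rangle$ in dimension $r=\operatorname{rank}(Q)$, and let $\lambda$ be $G$-optimal for the $u_i$. Replace $u_i$ by $V_\lambda^{-1/2}u_i$ and $v_j$ by $V_\lambda^{1/2}v_j$.

Theorem A.2 gives $\|u_i\|^2\le r\le d$. The information matrix is now the identity, so
$$\|v_j\|^2=\sum_i\lambda(i)\langle u_i,v_j\rangle^2\le1.$$
If $r<d$, pad the vectors with zeros. ∎

### A.3 Proof of Proposition 2.5

We use a classical inequality for polynomials.

**Lemma A.3 (Bernstein).** A real polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le D\max_{[-1,1]}|P|$.

For $F:\{\pm1\}^k\to\mathbb R^d$ and $S\subseteq[k]$, let $\hat F(S)=\mathbb E[F(a)\prod_{t\in S}a_t]$, where $a$ is uniform.

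**Lemma A.4 (Level-One Bound).** Let $F,G:\{\pm1\}^k\to\mathbb R^d$ satisfy $|\langle F(a),G(b)\rangle|\le1$ and $\|F(a)\|\|G(b)\|\le\gamma$ for all $a,b$, where $\gamma\ge1$. Then
$$\sum_{t=1}^k\big\langle\hat F(\{t\}),\hat G(\{t\})\big\rangle\le 3\lceil\log_2(2\gamma)\rceil.$$

*Proof.* Let $w_\ell=\sum_{|S|=\ell}\langle\hat F(S),\hat G(S)\rangle$ and $P(x)=\sum_\ell w_\ell x^\ell$. We must bound $w_1$.

For $x\in[-1,1]$, let $(a_t,b_t)_{t\le k}$ be independent pairs of uniform signs with $\mathbb E[a_tb_t]=x$. Then $P(x)=\mathbb E\langle F(a),G(b)\rangle$, so $|P(x)|\le1$. By Cauchy–Schwarz and Parseval,
$$\sum_\ell|w_\ell|\le\big(\mathbb E\|F\|^2\,\mathbb E\|G\|^2\big)^{1/2}\le\gamma.$$

Let $D=\lceil\log_2(2\gamma)\rceil\ge1$, and let $P_D$ be the part of $P$ of degree at most $D$. For $|x|\le1/2$,
$$|P_D(x)|\le1+\gamma2^{-D-1}\le5/4.$$
Lemma A.3, applied to $P_D(x/2)$, gives $|w_1|/2\le5D/4$. Hence $w_1\le3D$. ∎

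*Proof of Proposition 2.5.* Let $i\sim\rho$ and $j\sim\zeta$ be independent. We construct $k$ label bits on each side, one at a time.

Suppose $a_{<t}$ and $b_{<t}$ are defined. Put
$$\xi_t=u_i-\mathbb E[u_i\mid a_{<t}],\qquad\eta_t=v_j-\mathbb E[v_j\mid b_{<t}],$$
and let $f,g$ attain $\Delta_t:=\Delta(\xi_t,\eta_t)$. Given $(i,a_{<t})$, draw the sign $a_t$ with mean
$$\tfrac12\big(f(\xi_t)-\mathbb E[f(\xi_t)\mid a_{<t}]\big)\in[-1,1].$$
Draw $b_t$ from $(j,b_{<t})$ in the same way, using $g$ and independent coins.

This choice has two consequences. First, $\mathbb E[a_t\mid a_{<t}]=0$. So $a=(a_1,\dots,a_k)$ is uniform on $\{\pm1\}^k$, and likewise $b$. Second,
$$\mathbb E[u_ia_t]=\tfrac12\mathbb E\big[u_i\big(f(\xi_t)-\mathbb E[f(\xi_t)\mid a_{<t}]\big)\big]=\tfrac12\mathbb E[\xi_tf(\xi_t)],$$
and similarly $\mathbb E[v_jb_t]=\frac12\mathbb E[\eta_tg(\eta_t)]$. Since $\xi_t$ and $\eta_t$ are independent,
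$$\big\langle\mathbb E[u_ia_t],\mathbb E[v_jb_t]\big\rangle=\Delta_t/4.$$

Now take $F(a)=\mathbb E[u_i\mid a]$ and $G(b)=\mathbb E[v_j\mid b]$. These are convex combinations of the $u_i$ and of the $v_j$, so they satisfy the hypotheses of Lemma A.4. Because the labels are uniform, $\hat F(\{t\})=\mathbb E[u_ia_t]$ and $\hat G(\{t\})=\mathbb E[v_jb_t]$. The lemma gives
$$\sum_{t=1}^k\Delta_t\le4L.$$
Some $t\le k$ therefore has $\Delta_t\le4L/k$. The labels $a_{<t},b_{<t}$ are as required. ∎

### A.4 Proof of Proposition 2.6

Below, a fraction is read as zero when its denominator vanishes.

**Lemma A.5.** Let $\xi,\eta$ be as in Definition 1.3. Let $p$ be a function of $\xi$ and $q$ a function of $\eta$, with $\langle p,q\rangle=\langle\xi,\eta\rangle$. Then
$$\mathbb E\frac{\langle p,q\rangle^2}{\|p\|\|q\|}\le\frac\pi2\Delta(\xi,\eta),\qquad \big(\mathbb E|\langle\xi,\eta\rangle|\big)^2\le\frac\pi2\Delta(\xi,\eta)\,\mathbb E\|p\|\,\mathbb E\|q\|.$$

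*Proof.* Take $f=\operatorname{sgn}\langle z,p\rangle$ and $g=\operatorname{sgn}\langle z,q\rangle$ in Definition 1.3, and average over a standard Gaussian $z$. Lemma A.1 and the inequality $x\arcsin x\ge x^2$ give the first claim. The second follows from the first by Cauchy–Schwarz and independence. ∎

*Proof of Proposition 2.6.* If $\xi=0$ almost surely, take $p=q=0$. Otherwise, project $\eta$ onto the span of the support of $\xi$. This changes no inner product, so we may assume that this support spans $\mathbb R^r$, with $1\le r\le d$.

*Choosing the design.* The map $S\mapsto\mathbb E\|S\xi\|$ is a norm on $r\times r$ matrices. Hence the scale-invariant function
$$\log|\det S|-r\log\mathbb E\|S\xi\|$$
has an invertible maximizer $S$ with $\mathbb E\|S\xi\|=1$. Set $p=S\xi$ and $q=S^{-T}\eta$. This gives (i) and $\mathbb E\|p\|=1$.

Replace $S$ by $(I+xH)S$ and differentiate at $x=0$. We obtain $\operatorname{tr}H=r\,\mathbb E[p^THp/\|p\|]$ for every matrix $H$. That is,
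$$\mathbb E\frac{pp^T}{\|p\|}=\frac1rI. \tag{4}$$
By Theorem A.2, Eq. (4) says that the law of $p/\|p\|$, reweighted by $\|p\|$, is a $G$-optimal design on its support.

*Evaluating under the product.* By independence, Eq. (4) and Lemma A.5,
$$\frac{\mathbb E\|q\|}{r}=\operatorname{tr}\Big(\mathbb E\frac{pp^T}{\|p\|}\;\mathbb E\frac{qq^T}{\|q\|}\Big)=\mathbb E\frac{\langle p,q\rangle^2}{\|p\|\|q\|}\le\frac\pi2\Delta.$$
This proves (ii). Substituting (ii) into the second claim of Lemma A.5 proves (iii). ∎

### A.5 Proof of Theorem 2.7 and Corollary 2.8

*Proof of Theorem 2.7.* Fix an input distribution $\mu$ and run the protocol of Section 2.2. Propositions 2.5 and 2.6 give
$$\mathbb E\|p\|\le1,\qquad\mathbb E\|q\|\le2\pi dL/k=B/20.$$
The law of $(i,a)$ depends only on $\rho$, and the law of $(j,b)$ only on $\zeta$. So both bounds hold under $\mu$. By Markov's inequality, $\|p\|\le20$ and $\|q\|\le B$ with probability at least $9/10$.

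Condition on values of $i,j,a,b$ in this event. By Lemma A.1 and Proposition 2.6(i),
$$\mathbb E\hat R=\langle p,q\rangle=\langle\xi,\eta\rangle,\qquad\operatorname{Var}\hat R\le\frac{\pi B^2\|p\|^2}{2N}\le\frac{200\pi B^2}N.$$
Take $N=\lceil16000\pi B^2/\epsilon^2\rceil$. By Chebyshev's inequality, $|\hat R-\langle\xi,\eta\rangle|\le\epsilon/2$ except with probability $1/20$. Rounding adds at most $\epsilon/2$. By Eq. (2), the protocol succeeds under $\mu$ with probability at least $17/20$.

Pad both labels to $k$ bits. The message lengths then do not depend on $\mu$, and the cost is
$$2k+N+O(\log(1/\epsilon))=O\Big(k+\frac{d^2L^2}{k^2\epsilon^2}+\log\frac1\epsilon\Big).$$
Choose $k=\lceil(dL/\epsilon)^{2/3}\rceil$. Since $L=O(\log d)$, this is the stated cost.

It remains to remove the dependence on $\mu$. Fixing the coins shows that, for every $\mu$, some deterministic two-message protocol with these lengths succeeds with probability $17/20$. Each deterministic protocol succeeds on a subset of $[m]\times[n]$, and there are finitely many subsets. The minimax theorem therefore gives a mixture of such protocols that succeeds with probability at least $17/20$ on every entry. ∎

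*Proof of Corollary 2.8.* (i) Let $M$ have rank at most $d$ and satisfy $\|M-F\|_{\max}\le1/3$. Apply Theorem 2.7 to $\frac34M\in\mathcal F_d$ with $\epsilon=1/10$. With probability at least $17/20$, Alice learns $M_{ij}$ to within $2/15<1/6$. This determines $F_{ij}$, which she announces.

For private coins, note that distinct rows of $F$ give rows of $M$ at distance at least $1/3$ in the maximum norm. These lie in a ball of radius $4/3$ in a space of dimension at most $d$. By comparing volumes, $F$ has at most $9^d$ distinct rows, and likewise columns. Newman's theorem [New91] removes public coins for an $m\times n$ problem using $O(\log\log(mn))$ extra bits, while increasing the error by at most $1/10$. After deleting repeated rows and columns, this is $O(\log d)$ bits.

(ii) Each party rounds to a finite $\epsilon/4$-net of its own unit ball, in its own norm. This changes the inner product by at most $\epsilon/2$. The matrix of inner products between the nets lies in $\mathcal F_d$. Apply Theorem 2.7 with accuracy $\epsilon/2$. ∎

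### A.6 Proof of Theorem 2.9

Run the protocol without Step 3, and put $\hat R=0$. Take $k=\lceil12\pi\sqrt d\,L/\epsilon\rceil$. The inputs are independent, so Propositions 2.5 and 2.6(iii) give
$$\mathbb E|\langle\xi,\eta\rangle|\le2\pi\sqrt d\,L/k\le\epsilon/6.$$
By Markov's inequality, the omitted term exceeds $\epsilon/2$ in absolute value with probability at most $1/3$. The cost is $2k+O(\log(1/\epsilon))$. ∎

For Remark 2.10, use the given factorization and apply Lemma A.5 with $p=\xi$ and $q=\eta$. Subtracting a conditional mean does not increase the second moment, so $\mathbb E\|\xi\|\,\mathbb E\|\eta\|\le\gamma$. Thus $(\mathbb E|\langle\xi,\eta\rangle|)^2\le2\pi\gamma L/k$, and $k=\lceil72\pi\gamma L/\epsilon^2\rceil$ suffices.

### A.7 Proof of Theorem 2.2

Call $y\in\{\pm1\}^d$ a *$\theta$-copy* of $x$ if, given $x$, its coordinates are independent with means $\theta x_l$. A $0$-copy is uniform and independent of $x$. We rely on two known results.

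**Theorem A.6 ([HLPS19]).** Let Alice hold a uniform $x\in\{\pm1\}^d$, and let Bob hold a $\theta$-copy of $x$. Fix an interactive protocol that exchanges at most $h$ bits, and let $\Pi_\theta$ be the law of its transcript. Then $\mathrm{KL}(\Pi_\theta\,\|\,\Pi_0)\le\theta^2h$, for every $d$.

**Theorem A.7 (Vector Contraction, [Mau16]).** Let $\mathcal G$ be a class of $\mathbb R^J$-valued functions, and let $\psi:\mathbb R^J\to\mathbb R$ be $\ell$-Lipschitz in the Euclidean norm. For fixed points $x_i$ and independent uniform signs $\varepsilon_i,\varepsilon_{i\tau}$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_i\varepsilon_i\psi(g(x_i))\le\sqrt2\,\ell\;\mathbb E\sup_{g\in\mathcal G}\sum_{i,\tau}\varepsilon_{i\tau}g_\tau(x_i).$$

*Proof of Theorem 2.2.* Set
$$\kappa=\frac{\sqrt d}\epsilon,\qquad K=\lceil e^\kappa\rceil,\qquad\Lambda=4\sqrt{d\kappa},\qquad\theta=\frac{32}{\sqrt\kappa},\qquad h=2\Big\lfloor\frac\kappa{20000}\Big\rfloor.$$
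The assumptions give $\epsilon^2\kappa\ge1$ and $\kappa\ge10^6$. Also $\theta d=8\epsilon\Lambda$ and $\theta^2d=1024\epsilon^2\kappa\le\kappa/4$.

*The matrix.* Draw $x_1,\dots,x_K$ independently and uniformly from $\{\pm1\}^d$. The rows are indexed by $[K]$, and the columns by
$$Y=\Big\{y\in\{\pm1\}^d:\max_i|\langle x_i,y\rangle|\le\Lambda\Big\}.$$
Let $Q_{iy}=\langle x_i,y\rangle/\Lambda$. Then $Q\in\mathcal F_d$, and this factorization has $\gamma=d/\Lambda$, as used in Remark 2.10.

Let $i$ be uniform. Under $\mathbb P_0$, let $y$ be a $0$-copy of $x_i$, and call $(i,y)$ *typical* if $y\in Y$ and $|Q_{iy}|<2\epsilon$. Under $\mathbb P_\theta$, let $y$ be a $\theta$-copy of $x_i$, and call $(i,y)$ *typical* if $y\in Y$ and $|Q_{iy}-8\epsilon|<2\epsilon$.

In either case, Hoeffding's inequality shows that $\langle x_i,y\rangle$ deviates from its mean by $2\epsilon\Lambda$ or more with probability at most $2e^{-32\epsilon^2\kappa}\le2e^{-32}$. Outside this event, $|\langle x_i,y\rangle|\le10\epsilon\Lambda\le\Lambda$. Averaging also over the rows, each $x_{i'}$ with $i'\ne i$ is independent of $y$. So $|\langle x_{i'},y\rangle|>\Lambda$ has probability at most $2e^{-8\kappa}$.

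Let $Z_1$ be the sum of the two probabilities of an atypical pair, given the rows. We have shown
$$\mathbb EZ_1\le4e^{-32}+4Ke^{-8\kappa}\le10^{-3}. \tag{5}$$

*Comparing the rows with the cube.* Consider protocols in which the parties alternate single bits, for $h$ bits in total. A deterministic strategy for Alice specifies her next bit after every history. Encode it by the vector $s$, indexed by transcripts $\tau\in\{0,1\}^h$, with $s_\tau=1$ if $\tau$ is consistent with the strategy and $s_\tau=0$ otherwise. Let $\mathcal S$ be the set of these vectors. The function $\psi(v)=\max_{s\in\mathcal S}\langle s,v\rangle$ is $2^{h/2}$-Lipschitz.

Define
$$\phi(x)=\Big(\theta^{|S|}\prod_{l\in S}x_l\Big)_{\emptyset\ne S\subseteq[d]},\qquad\text{so that}\qquad\|\phi(x)\|^2\le(1+\theta^2)^d\le e^{\kappa/4}.$$
For a family $W=(w_\tau)_\tau$ of vectors of norm at most one, let $H_W(x)=\psi\big((\langle w_\tau,\phi(x)\rangle)_\tau\big)$. With $x$ uniform on the cube, put
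$$Z_2=\sup_W\Big[\frac1K\sum_{i=1}^KH_W(x_i)-\mathbb E_xH_W(x)\Big].$$
Taking $W=0$ shows that $Z_2\ge0$. By symmetrization and Theorem A.7,
$$\mathbb EZ_2\le\frac{2\sqrt2\,2^{h/2}}K\sum_\tau\mathbb E\Big\|\sum_i\varepsilon_{i\tau}\phi(x_i)\Big\|\le\frac{2\sqrt2\,2^{3h/2}e^{\kappa/8}}{\sqrt K}\le10^{-3}. \tag{6}$$
By Eqs. (5) and (6) and Markov's inequality, we can fix rows with $Z_1\le0.01$ and $Z_2\le0.01$. In particular, $Y$ is nonempty.

*From estimation to testing.* Suppose $Q$ has a worst-case $\epsilon$-accurate protocol of cost at most $h/2-1$. If $y\notin Y$, let Bob use a fixed column instead. Alice sends one more bit, and accepts if $\hat Q>4\epsilon$.

On typical pairs, this test identifies the distribution with probability at least $2/3$. Its *advantage* $\mathbb P_\theta[\text{accept}]-\mathbb P_0[\text{accept}]$ is therefore at least $1/3-Z_1\ge0.3$. Fix the coins so that the advantage is still at least $0.3$. Insert dummy bits so that the protocol alternates and has length exactly $h$.

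*Extending the test to the cube.* Let $\beta_\tau(y)$ be the indicator that $\tau$ is accepting and consistent with Bob's strategy on input $y$. Let $w_\tau$ be the vector of nonconstant Fourier coefficients of $\beta_\tau$. By Parseval, $\|w_\tau\|\le1$.

Replacing a $0$-copy of $x$ by a $\theta$-copy changes the mean of $\beta_\tau(y)$ by exactly $\langle w_\tau,\phi(x)\rangle$. So if Alice holds $x$ and plays $s$, her advantage is $\sum_\tau s_\tau\langle w_\tau,\phi(x)\rangle$. The best advantage she can obtain is $H_W(x)$. It follows that
$$\frac1K\sum_iH_W(x_i)\ge0.3,\qquad\text{and hence}\qquad\mathbb E_xH_W(x)\ge0.3-Z_2\ge0.29.$$

Now give Alice a uniform $x\in\{\pm1\}^d$ and let her play a strategy attaining $H_W(x)$. Leave Bob and the set of accepting transcripts unchanged. This $h$-bit protocol has advantage at least $0.29$. But Theorem A.6 and Pinsker's inequality bound its advantage by
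$$\sqrt{\theta^2h/2}\le\sqrt{0.0512}<0.23.$$
This contradiction shows that the cost is at least $h/2=\Omega(\sqrt d/\epsilon)$. ∎

### A.8 Proof of Proposition 2.1 and Theorem 2.11

Both proofs use the fact that a short message says little about a typical coordinate.

**Lemma A.8.** Let $y$ be uniform on $\{\pm1\}^s$, and let $T$ be a function of $y$ with at most $2^c$ values. Then
$$\frac1s\sum_{l=1}^s\mathbb E\big|\mathbb E[y_l\mid T]\big|\le\sqrt{2c/s}.$$

*Proof.* Pinsker's inequality gives $I(y_l;T)\ge\frac12\mathbb E\big[\mathbb E[y_l\mid T]^2\big]$. Since the coordinates are independent, $\sum_lI(y_l;T)\le I(y;T)\le c$. Apply Cauchy–Schwarz. ∎

Both matrices below have entries $\pm1$, and the inputs are uniform. After fixing the coins of a $1/2$-accurate protocol, we may assume that it is deterministic and that the sign of its output has correlation at least $1/3$ with the entry. Let $c$ denote its cost.

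*Proof of Proposition 2.1.* Alice holds $l\in[d]$, Bob holds $y\in\{\pm1\}^d$, and the entry is $y_l$. This matrix has rank $d$. By Lemma A.8, the correlation is at most $\sqrt{2c/d}$. Hence $c\ge d/18$. ∎

*Proof of Theorem 2.11.* Let $s=\lfloor\sqrt d\rfloor$. Alice holds a map $\sigma:[s]\to[s]$, and Bob holds $(t,y)\in[s]\times\{\pm1\}^s$. The entry is
$$y_{\sigma(t)}=\sum_{t',l\in[s]}\mathbf 1\{\sigma(t')=l\}\cdot\mathbf 1\{t=t'\}\,y_l,$$
so the rank is at most $s^2\le d$.

Let $A$ be Alice's message and $T$ be Bob's reply. Define
$$\alpha_l(A,t)=\mathbb E\Big[\big|\mathbb E[y_l\mid A,t,T]\big|\;\Big|\;A,t\Big]\in[0,1].$$
Given $(A,t)$, the pair $(y,T)$ is independent of $\sigma$. So even if Alice is also told $t$, her correlation with the entry is at most $\mathbb E\,\alpha_{\sigma(t)}(A,t)$.

By Lemma A.8, $\frac1s\sum_l\alpha_l(A,t)\le\sqrt{2c/s}$ for every $(A,t)$. The values of $\sigma$ are independent, so $\sum_{t'}I(\sigma(t');A)\le c$. By Pinsker's inequality, the law of $\sigma(t)$ given $(A,t)$ is on average within total variation distance $\sqrt{c/(2s)}$ of uniform. Combining these bounds,
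$$\frac13\le\sqrt{\frac{2c}s}+\sqrt{\frac c{2s}}\le3\sqrt{\frac cs}.$$
Therefore $c\ge s/81=\Omega(\sqrt d)$. ∎
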